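# The $K$-Receiver Gaussian Broadcast Channel with Confidential and Exposed Messages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each receiver of a $K$-receiver degraded broadcast channel (BC) is sent a confidential message and an *exposed* message. An external wiretapper is told all the exposed messages and must still learn nothing about the confidential ones. We find the secrecy capacity region, for every $K$, for the scalar Gaussian BC with distinct noise levels and a wiretapper that is noisier than all the receivers. For $K\ge2$, superposition of independent Gaussian layers in the order of degradation misses every boundary point at which all rates are positive. The optimal code correlates each confidential layer with the exposed layer of every stronger receiver, as in dirty-paper coding for a fictitious receiver. The converse uses $K(K-1)/2$ such receivers, whose noise levels are obtained by a degree argument. For the degraded erasure BC with the wiretapper weakest, the same converse shows that time division is optimal.

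## I. Introduction

A wireless transmitter usually carries confidential traffic together with traffic that needs no protection. A wiretapper that records the signal may later obtain the unprotected traffic by other means, for instance because it is published. The confidential traffic should remain secret when this happens.

The basic models for secure transmission are due to Wyner [1] and to Csiszár and Körner [2]. The degraded BC with an external wiretapper was treated by Bagherikaram *et al.* [3] for two receivers, and by Choo and Wong [4] and Ekrem and Ulukus [5] for $K$ receivers. Its Gaussian version is solved in [6]. In these works every message is confidential, and superposition coding is optimal.

Later studies add messages that need no secrecy. Ekrem and Ulukus [7] gave partially matching bounds for two receivers with public and confidential messages. There the public messages replace the dummy indices of the wiretap code, so secrecy depends on their being unknown to the wiretapper. In the common-message and layered models [2], [8]–[10], an eavesdropping terminal does know some messages, but the receiver of the confidential message can decode them too. In the two-receiver models [11], [12], which are solved by secret dirty-paper coding, the eavesdropper decodes its message from its own output. Its channel therefore limits the rate of what it knows.

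Our question comes from the equivocation calculation of [4, Sec. III-B]. That calculation bounds the equivocation of the $k$th message given the entire codewords of the *weaker* receivers. Those codewords can thus be filled with data and handed to the wiretapper without harm to the $k$th message. What can be achieved if the wiretapper is also handed data sent to the *stronger* receivers? Such data are interference which the wiretapper knows and which receiver $k$ in general cannot decode. One could protect these data as if they were confidential, but this wastes rate.

In this paper, we answer the question for the scalar Gaussian BC with the wiretapper weakest, with a confidential and an exposed message for each of the $K$ receivers (Theorem 1). To our knowledge the region is new even for two messages (Corollary 1). Although the channel is degraded, the optimal code is a Marton code [13]. Its layers satisfy Costa's dirty-paper condition [14] at noise levels strictly between those of the confidential receiver and the wiretapper (Theorem 2). For erasure channels, by contrast, nothing improves on time division (Theorem 3).

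The direct proof uses the random binning method of Yassaee *et al.* [15]. The converse uses two known ideas. The first is to introduce a noisy copy of the signal that makes two Gaussian variables conditionally independent; it goes back to Ozarow [16], and see also the auxiliary receivers of Gohari and Nair [17]. The second is the single-crossing property of the minimum mean-square error (MMSE) [19], [20], applied to wiretap BCs in [6]. The main new step is to arrange $K(K-1)/2$ fictitious receivers in an ordered triangular array and to prove that all the resulting inequalities can be made tight at once.

Section II describes the model. Section III states the results, with the proof of achievability in Section III-A and the equivocation calculation in Section III-B. Section IV proves the converse, and Section V concludes.

## II. Channel Model

Bold uppercase letters denote random sequences of length $n$, and logarithms are natural. The outputs at the receivers and the wiretapper are

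$$Y_k=X+\sqrt{N_k}\,G_k,\quad k=1,\dots,K,\qquad Z=X+\sqrt{N_Z}\,G_Z, \tag{1}$$

where the noises are standard Gaussian, independent of the input and over time, and

$$0<N_1<\dots<N_K<N_Z<\infty. \tag{2}$$

Only the marginal channels matter, so we may assume $X\to Y_1\to\dots\to Y_K\to Z$.

Receiver $k$ is sent a confidential message $W_k$ and an exposed message $M_k$, uniform on sets of sizes $\lceil e^{nR_k}\rceil$ and $\lceil e^{nQ_k}\rceil$. The $2K$ messages are independent. We write $W=(W_1,\dots,W_K)$ and $M=(M_1,\dots,M_K)$.

A code consists of a stochastic encoder $(W,M)\mapsto\mathbf X$ with $\mathsf E\|\mathbf X\|^2\le nP$, where $P>0$, and of $K$ decoders. The $k$th decoder estimates $(W_k,M_k)$ from $\mathbf Y_k$ alone. Let $P_e^{(n)}$ be the probability that some decoder errs. The wiretapper has both $\mathbf Z$ and $M$, so the secrecy requirement is

$$\frac1n I(W;\mathbf Z\,|\,M)\to0. \tag{3}$$

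## III. The Secrecy Capacity Region

The tuple $\mathbf r=(R_1,\dots,R_K,Q_1,\dots,Q_K)$ is achievable if some sequence of codes satisfies (3) and $P_e^{(n)}\to0$. The secrecy capacity region $\mathcal C$ is the closure of the set of achievable tuples.

A *power array* is a family $\mathbf a=(a_{j,k})_{1\le j\le k\le K+1}$ that is strictly increasing in each index, with $a_{1,1}=0$ and $a_{K+1,K+1}=P$. The entry $a_{j,k}$ will be the variance of $X$ given the exposed layers $j,\dots,K$ and the confidential layers $k,\dots,K$. The increments of the array are

$$u_{j,k}=a_{j,k+1}-a_{j,k},\qquad v_{j,k}=a_{j+1,k}-a_{j,k}.$$

A pair $(j,k)$ with $1\le j<k\le K$ is called a *crossing*. At a crossing,

$$u_{j+1,k}+v_{j,k}=u_{j,k}+v_{j,k+1}=a_{j+1,k+1}-a_{j,k}, \tag{4}$$

and we define

$$c_{j,k}=\log\frac{a_{j+1,k+1}-a_{j,k}}{\sqrt{u_{j+1,k}\,u_{j,k}}+\sqrt{v_{j,k}\,v_{j,k+1}}}. \tag{5}$$

By (4) and the inequality of arithmetic and geometric means, $c_{j,k}\ge0$, with equality if and only if $u_{j,k}=u_{j+1,k}$. Let $\mathbf r(\mathbf a)$ be the tuple with entries

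$$R_k(\mathbf a)=\frac12\log\frac{N_k+a_{k,k+1}}{N_k+a_{k,k}}-\frac12\log\frac{N_Z+a_{1,k+1}}{N_Z+a_{1,k}}-\sum_{j=1}^{k-1}c_{j,k}, \tag{6a}$$

$$Q_j(\mathbf a)=\frac12\log\frac{N_j+a_{j+1,j+1}}{N_j+a_{j,j+1}}+\sum_{k=j+1}^{K}c_{j,k}. \tag{6b}$$

*Theorem 1:* For the channel (1)–(2), $\mathcal C$ is the closure of the set of tuples satisfying

$$0\le R_k<R_k(\mathbf a),\qquad 0\le Q_k<Q_k(\mathbf a),\qquad k=1,\dots,K, \tag{7}$$

for some power array $\mathbf a$. The region is unchanged if (3) is strengthened to $I(W;\mathbf Z|M)\to0$.

*Proof:* Sections III-A and III-B prove achievability under the stronger requirement. Section IV proves the converse under (3). ■

Arrays with all $c_{j,k}=0$ correspond to superposition of $2K$ independent Gaussian layers. The next theorem shows that they are not enough. It refers to the auxiliary variables $U_k$, $V_j$ and $T_{j,k}$ of Lemma 1 below.

*Theorem 2:* For the channel (1)–(2) with $K\ge2$, let $\mathbf r$ be a boundary point of $\mathcal C$ with all entries positive.

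1. There is exactly one power array with $\mathbf r(\mathbf a)=\mathbf r$, and it has $c_{j,k}>0$ at every crossing.
2. The point $\mathbf r$ lies outside the closed convex hull of the tuples (7) given by arrays in which some $c_{j,k}$ is zero.
3. For the array in part 1 and every crossing, there is $t_{j,k}\in(N_k,N_Z)$ such that
$$I(U_k;V_j\,|\,T_{j+1,k+1},\,X+\sqrt{t_{j,k}}\,G)=0,$$
where $G$ is an independent standard Gaussian variable.

The smallest case with a crossing has an exposed message for the stronger of two receivers and a confidential message for the weaker.

*Corollary 1:* For $K=2$ and $R_1=Q_2=0$, the region is the closure of the set of nonnegative pairs satisfying

$$Q_1<\frac12\log\Big(1+\frac a{N_1}\Big)+c,\qquad R_2<\frac12\log\frac{N_2+P}{N_2+a}-\frac12\log\Big(1+\frac b{N_Z}\Big)-c \tag{8}$$

for some $a,b\in(0,P)$, where $c=\log\dfrac{P}{\sqrt{(P-a)b}+\sqrt{a(P-b)}}$.

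For example, let $(N_1,N_2,N_Z,P)=(1,2,10,8)$. The choice $a=b=2$ gives $Q_1=1$ bit and $R_2=\log_2\frac54\approx0.322$ bit. This is a boundary point. Indeed, Lemma 2 below with $t_{1,2}=4$ gives $c\ge\frac12\log\frac{48}{(a+4)(b+4)}$, so

$$Q_1+2R_2\le\frac12\log\Big[\frac{10^4}{48}\cdot\frac{(a+1)(a+4)}{(a+2)^2}\cdot\frac{b+4}{(b+10)^2}\Big]\le\log\frac{25}8 .$$

At the same $Q_1$, two independent layers ($a=3$, $b=5$) give $R_2\approx0.208$ bit. Secret dirty-paper coding for receiver 2, with receiver 1 treating the confidential signal as noise, gives $\frac12\log_2\frac{13}9\approx0.265$ bit.

The converse also applies to a discrete family, with the same definitions and no power constraint.

*Theorem 3:* Let the input alphabet $\mathcal X$ be finite. Suppose that receiver $k$ and the wiretapper see $X$ with probabilities $\gamma_k$ and $\gamma_Z$, respectively, and an erasure otherwise, where $1\ge\gamma_1>\dots>\gamma_K>\gamma_Z>0$. Then the secrecy capacity region consists of the nonnegative tuples with

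$$\sum_{k=1}^K\Big(\frac{R_k}{\gamma_k-\gamma_Z}+\frac{Q_k}{\gamma_k}\Big)\le\log|\mathcal X|. \tag{9}$$

Theorems 2 and 3 and Corollary 1 are proved in Section IV-D.

### *A. Proof of Achievability*

Fix a power array and rates satisfying (7).

**1) Auxiliary random variables.** The variable $U_k$ will carry $W_k$, and $V_j$ will carry $M_j$. For $1\le j\le k\le K+1$, write

$$T_{j,k}=(V_j,\dots,V_K,U_k,\dots,U_K).$$

*Lemma 1:* There are linearly independent, centered, jointly Gaussian variables $U_1,V_1,\dots,U_K,V_K$, and a variable $X$ in their span, such that $\mathrm{Var}(X|T_{j,k})=a_{j,k}$ for all $j\le k$ and

$$I(U_k;V_j|T_{j+1,k+1})=c_{j,k}$$

at every crossing.

*Proof:* We regard centered Gaussian variables as vectors, with covariance as the inner product. Let $U_k$ and $V'_k$, $k=1,\dots,K$, be independent with variances $u_{k,k}$ and $v_{k,k+1}$, and let $X$ be their sum. Put

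$$E_{k,k}=\mathrm{span}\{U_l,V'_l:l\ge k\},\qquad E_{k,k+1}=E_{k+1,k+1}+\mathbb RV'_k.$$

The squared distances from $X$ to these spaces are $a_{k,k}$ and $a_{k,k+1}$.

We treat the crossings in increasing order of $k-j$. At $(j,k)$ we already have spaces $E_{j+1,k+1}\subset E_{j+1,k}\subset E_{j,k}$ of consecutive dimensions, at the prescribed distances from $X$. The orthogonal complement of $E_{j+1,k+1}$ in $E_{j,k}$ is a plane. It has an orthonormal basis $(g,h)$, with $g\in E_{j+1,k}$, in which the projection of $X$ is $\sqrt{u_{j+1,k}}\,g+\sqrt{v_{j,k}}\,h$.

By (4), this projection equals $\sqrt{u_{j,k}}\,g'+\sqrt{v_{j,k+1}}\,h'$ in a rotated basis $(g',h')$. By (5), the angle of rotation satisfies $\cos\theta=e^{-c_{j,k}}>0$. Define

$$E_{j,k+1}=E_{j+1,k+1}+\mathbb Rh'.$$

Its squared distance from $X$ is $a_{j+1,k+1}-v_{j,k+1}=a_{j,k+1}$. The correlation of $g$ and $h'$ is $\pm\sin\theta$, so

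$$I(g;h')=c_{j,k},\qquad E_{j,k}=E_{j+1,k}+E_{j,k+1}. \tag{10}$$

Finally, choose $V_j\in E_{j,K+1}\setminus E_{j+1,K+1}$. Then $T_{j,K+1}$ spans $E_{j,K+1}$. Descending induction on $j+k$, using (10) and $E_{k,k}=E_{k,k+1}+\mathbb RU_k$, shows that $T_{j,k}$ spans $E_{j,k}$ for all $j\le k$. Linear independence follows from $\dim E_{1,1}=2K$. Given $T_{j+1,k+1}$, the variables $U_k$ and $V_j$ are equivalent to $g$ and $h'$, so (10) gives the last claim. ■

By Lemma 1 and the chain rule,

$$R_k(\mathbf a)=I(U_k;T_{k,k+1},Y_k)-I(U_k;T_{1,k+1},Z), \tag{11a}$$

$$Q_j(\mathbf a)=I(V_j;T_{j+1,j+1},Y_j)-I(V_j;T_{j+1,K+1}), \tag{11b}$$

and all the terms are finite.

We now scale $X$ down slightly, so that $\mathsf EX^2<P$. We then replace each $U_k$ and $V_j$ by a finite quantization, keeping the same notation. The input and outputs are not quantized. The terms in (11) are continuous under the scaling and converge as the quantizations are refined. Hence we may assume that $R_k$ and $Q_j$ remain strictly below the right-hand sides of (11).

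**2) Random codebook generation.** We use two standard facts on random binning (cf. [15]). Let $(\mathbf U,\mathbf S)$ consist of $n$ independent copies of $(U,S)$, with $U$ finite and $S$ arbitrary, and put $\imath=-\log p(\mathbf U|\mathbf S)$. Give every sequence in $\mathcal U^n$ an independent uniform label from a set of size $L$. For any $\epsilon>0$, the following hold on average over the labelling.

- (F1) $\mathbf U$ can be decoded from its label and $\mathbf S$ with error probability at most $\Pr\{\imath>\log L-n\epsilon\}+e^{-n\epsilon}$.
- (F2) Replacing the label by an independent uniform variable changes its joint law with $\mathbf S$ by at most $\Pr\{\imath<\log L+n\epsilon\}+e^{-n\epsilon/2}$ in total variation.

These follow, for each fixed value of $\mathbf S$, from a union bound and a variance bound. For small $\epsilon$, the bound in (F1) vanishes if the label rate exceeds $H(U|S)$. The bound in (F2) is exponentially small if the label rate is below $H(U|S)$, by the Chernoff bound for a sum of nonnegative terms.

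Give each sequence $\mathbf u_k$ a random label $(W_k,J_k)$, whose parts have rates $R_k$ and $H(U_k|T_{k,k+1},Y_k)+\delta$. Give each $\mathbf v_j$ a random label $(M_j,J'_j)$, whose parts have rates $Q_j$ and $H(V_j|T_{j+1,j+1},Y_j)+\delta$. For small $\delta>0$, the total label rates are, respectively, below

$$H(U_k|T_{1,k+1},Z)\qquad\text{and}\qquad H(V_j|T_{j+1,K+1}). \tag{12}$$

Let $J$ collect all the $J_k$ and $J'_j$. Under the *reference law*, the auxiliary variables, input and outputs are drawn independently over time, and $(W,M,J)$ are the labels of the auxiliary sequences.

**3) Encoding.** A code is specified by the labellings and a value of $J$, all known to every terminal. Given $(W,M)$, the encoder draws the auxiliary sequences and $\mathbf X$ from the reference law conditioned on $(W,M,J)$. It sends the zero sequence if the conditioning event has probability zero or if $\|\mathbf X\|^2>nP$.

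**4) Decoding.** Using $J$, receiver $k$ decodes $\mathbf V_K,\mathbf U_K,\dots,\mathbf V_k,\mathbf U_k$ in this order and reads off $(W_k,M_k)$.

**5) Probability of error analysis.** By degradedness, replacing $Y_l$ by $Y_k$ with $k\le l$ does not increase the conditional entropies that define the rates of $J_l$ and $J'_l$. By (F1), the average error probability therefore vanishes under the reference law. Section III-B transfers this to the code.

### *B. Equivocation Calculation*

All distances here are total variation distances, averaged over the labellings.

Apply (F2) and (12) to $\mathbf U_1,\dots,\mathbf U_K$ in turn, with side information $(\mathbf T_{1,k+1},\mathbf Z)$ at the $k$th step. Up to an exponentially small distance, the labels of these sequences are jointly uniform and independent of $(\mathbf V_1,\dots,\mathbf V_K,\mathbf Z)$. Next apply (F2) to $\mathbf V_1,\dots,\mathbf V_K$ in turn, with side information $\mathbf T_{j+1,K+1}$. Up to an exponentially small distance, the reference law thus has two properties:

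1. $(W,M,J)$ is uniform;
2. $W$ is independent of $(M,J,\mathbf Z)$.

Run the encoder with $J$ uniform. Under the reference law, $\|\mathbf X\|^2>nP$ has exponentially small probability. Together with property 1, this shows that the law of the code is exponentially close to the reference law. The code therefore inherits property 2 and the vanishing error probability.

By Markov's inequality, we can fix the labellings and $J$ so that $P_e^{(n)}\to0$ and the law of $(W,M,\mathbf Z)$ is within an exponentially small $\delta_n$ of the product of the laws of $W$ and $(M,\mathbf Z)$. Continuity of entropy on the alphabet $\mathcal W$ of $W$ gives

$$I(W;\mathbf Z|M)=\log|\mathcal W|-H(W|M,\mathbf Z)\le\delta_n\log|\mathcal W|+h_2(\delta_n)\to0,$$

where $h_2$ is the binary entropy function. This proves the direct part of Theorem 1.

## IV. Proof of Converse

We first bound a weighted sum of rates, assuming that the weights, a power array and a set of fictitious receivers satisfy two systems of equations. We then show that these equations have a solution in every positive direction of the rate space.

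### *A. Fictitious Receivers*

Assign a noise level $t_{j,k}$ to each crossing, and extend the array $\mathbf t$ by

$$t_{k,k}=N_k,\quad t_{0,k}=N_Z\quad(1\le k\le K),\qquad t_{j,K+1}=\infty\quad(0\le j\le K).$$

Let $\mathcal N$ be the set of arrays with

$$t_{j,k}<t_{j-1,k}\quad(1\le j\le k\le K),\qquad t_{j,k-1}<t_{j,k}\quad(1\le j<k\le K). \tag{13}$$

Let $\Lambda$ be the set of weights $\mathbf w=(\beta_1,\dots,\beta_K,\alpha_1,\dots,\alpha_K)$ with

$$0=:\alpha_0<\alpha_1<\dots<\alpha_K,\qquad\beta_1<\dots<\beta_K=1,\qquad\alpha_k<\beta_k\ \text{ for all }k. \tag{14}$$

These are bounded open convex sets, of dimensions $K(K-1)/2$ and $2K-1$.

For a family $f=(f_{j,k})_{1\le j\le k\le K+1}$ of integrable functions on $[N_1,\infty)$, put $F_{j,k}(s)=\int_s^\infty f_{j,k}$ and

$$A_k(f)=\sum_{j=1}^k\int_{t_{j,k}}^{t_{j-1,k}}(f_{j,k+1}-f_{j,k}),\qquad B_j(f)=\sum_{k=j+1}^{K+1}\int_{t_{j,k-1}}^{t_{j,k}}(f_{j+1,k}-f_{j,k}). \tag{15}$$

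At each crossing put

$$D_{j,k}(f)=(F_{j,k+1}+F_{j+1,k}-F_{j,k}-F_{j+1,k+1})(t_{j,k}).$$

Collecting the terms at each endpoint in (15) gives

$$A_k=(F_{k,k+1}-F_{k,k})(N_k)-(F_{1,k+1}-F_{1,k})(N_Z)+\sum_{j=1}^{k-1}D_{j,k}, \tag{16a}$$

$$B_j=(F_{j+1,j+1}-F_{j,j+1})(N_j)-\sum_{k=j+1}^{K}D_{j,k}. \tag{16b}$$

Collecting instead the terms that contain each $f_{j,k}$ gives

$$\Phi(f):=\sum_k\beta_kA_k(f)+\sum_j\alpha_jB_j(f)=\sum_{j\le k}\int\omega_{j,k}\,f_{j,k}, \tag{17}$$

with the following step functions. For $1\le j<k\le K+1$,

$$\begin{aligned}\omega_{j,k}={}&\beta_{k-1}\mathbf 1_{[t_{j,k-1},\,t_{j-1,k-1})}+\alpha_{j-1}\mathbf 1_{[t_{j-1,k-1},\,t_{j-1,k})}\\&-\alpha_j\mathbf 1_{[t_{j,k-1},\,t_{j,k})}-\beta_k\mathbf 1_{[t_{j,k},\,t_{j-1,k})},\end{aligned} \tag{18}$$

where the last term is absent if $k=K+1$. For $2\le k\le K$,

$$\omega_{k,k}=\alpha_{k-1}\mathbf 1_{[N_{k-1},N_k)}-(\beta_k-\alpha_{k-1})\mathbf 1_{[N_k,\,t_{k-1,k})}. \tag{19}$$

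The remaining two are $\omega_{1,1}=-\beta_1\mathbf 1_{[N_1,N_Z)}$ and $\omega_{K+1,K+1}=\alpha_K\mathbf 1_{[N_K,\infty)}$.

We call the index pairs in (18) and (19) *inner*. For an inner pair, put $\nu_{j,k}=\min(t_{j-1,k-1},t_{j,k})$ if $j<k$, and $\nu_{k,k}=N_k$.

The function (18) vanishes outside $[t_{j,k-1},t_{j-1,k})$. It equals $\beta_{k-1}-\alpha_j$ on $[t_{j,k-1},\nu_{j,k})$. On $[\nu_{j,k},t_{j-1,k})$ its values are among

$$\alpha_{j-1}-\alpha_j,\qquad\beta_{k-1}-\beta_k,\qquad\alpha_{j-1}-\beta_k. \tag{20}$$

Hence, for every inner pair,

$$\omega_{j,k}(s)\ge0\ \text{ for }s<\nu_{j,k},\qquad\omega_{j,k}(s)\le0\ \text{ for }s\ge\nu_{j,k}. \tag{21}$$

To an array $\mathbf a$ we associate the family

$$f^{\mathbf a}_{j,k}(s)=\frac12\Big(\frac1s-\frac1{a_{j,k}+s}\Big),$$

for which $F_{j,k}(s)=\frac12\log(1+a_{j,k}/s)$. The *matching equation* at a crossing is

$$\frac1{a_{j,k+1}+t_{j,k}}+\frac1{a_{j+1,k}+t_{j,k}}=\frac1{a_{j,k}+t_{j,k}}+\frac1{a_{j+1,k+1}+t_{j,k}}. \tag{22}$$

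The *balance equation* at an inner pair is

$$\Gamma_{j,k}:=\int\frac{\omega_{j,k}(s)}{(a_{j,k}+s)^2}\,ds=0. \tag{23}$$

*Lemma 2:* If the four increments in (5) are positive, then $D_{j,k}(f^{\mathbf a})+c_{j,k}\ge0$, with equality if and only if (22) holds.

*Proof:* Write $\xi_{l,m}=1/(a_{l,m}+t_{j,k})$ and $\pi=\xi_{j,k}\,\xi_{j+1,k}\,\xi_{j,k+1}\,\xi_{j+1,k+1}$. The denominator in (5), multiplied by $\sqrt\pi$, equals

$$\sqrt{(\xi_{j+1,k}-\xi_{j+1,k+1})(\xi_{j,k}-\xi_{j,k+1})}+\sqrt{(\xi_{j,k}-\xi_{j+1,k})(\xi_{j,k+1}-\xi_{j+1,k+1})}.$$

By the inequality of arithmetic and geometric means, this is at most

$$\xi_{j,k}-\xi_{j+1,k+1}=(a_{j+1,k+1}-a_{j,k})\,\xi_{j,k}\,\xi_{j+1,k+1},$$

with equality exactly under (22). Thus $e^{-c_{j,k}}\le\xi_{j,k}\xi_{j+1,k+1}/\sqrt\pi=e^{D_{j,k}(f^{\mathbf a})}$. ■

Comparing (6) with (16), every power array satisfies

$$\mathbf w\cdot\mathbf r(\mathbf a)=\Phi(f^{\mathbf a})-\sum_{\text{crossings}}(\beta_k-\alpha_j)\big(D_{j,k}(f^{\mathbf a})+c_{j,k}\big)\le\Phi(f^{\mathbf a}). \tag{24}$$

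If all the matching equations hold, then

$$R_k(\mathbf a)=A_k(f^{\mathbf a}),\qquad Q_j(\mathbf a)=B_j(f^{\mathbf a}). \tag{25}$$

### *B. A Weighted Sum-Rate Bound*

*Lemma 3:* Suppose that a power array $\mathbf a$, an array $\mathbf t\in\mathcal N$ and weights $\mathbf w\in\Lambda$ satisfy all the matching and balance equations. Then $\mathbf w\cdot\mathbf r\le\mathbf w\cdot\mathbf r(\mathbf a)$ for all $\mathbf r\in\mathcal C$.

*Proof:* Consider codes achieving $\mathbf r$. Let $\mathbf Y(s)=\mathbf X+\sqrt s\,\mathbf G$, with $\mathbf G$ independent standard Gaussian noise, and define

$$S_{j,k}=(M_j,\dots,M_K,W_k,\dots,W_K),\qquad F_{j,k}(s)=\frac1nI(\mathbf X;\mathbf Y(s)|S_{j,k}).$$

The I-MMSE relation [18] states that $F_{j,k}(s)=\int_s^\infty f_{j,k}$, where

$$f_{j,k}(s)=\frac{m_{j,k}(s)}{2s^2},\qquad m_{j,k}(s)=\frac1n\mathsf E\big\|\mathbf X-\mathsf E[\mathbf X|\mathbf Y(s),S_{j,k}]\big\|^2.$$

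Fano's inequality and (3) give, for some $\epsilon_n\to0$,

$$\begin{aligned}
(F_{k,k+1}-F_{k,k})(N_k)&=\tfrac1nI(W_k;\mathbf Y_k|S_{k,k+1})\ge R_k-\epsilon_n,\\
(F_{j+1,j+1}-F_{j,j+1})(N_j)&=\tfrac1nI(M_j;\mathbf Y_j|S_{j+1,j+1})\ge Q_j-\epsilon_n,\\
(F_{1,k+1}-F_{1,k})(N_Z)&=\tfrac1nI(W_k;\mathbf Z|S_{1,k+1})\le\epsilon_n.
\end{aligned}$$

Since the messages are independent,

$$D_{j,k}(f)=\tfrac1nI(W_k;M_j\,|\,\mathbf Y(t_{j,k}),S_{j+1,k+1})\ge0.$$

By (16), and because $\beta_k>\alpha_j$ at every crossing,

$$\mathbf w\cdot\mathbf r\le\Phi(f)-\sum_{\text{crossings}}(\beta_k-\alpha_j)D_{j,k}(f)+3K\epsilon_n\le\Phi(f)+3K\epsilon_n. \tag{26}$$

It remains to compare $\Phi(f)$ with $\Phi(f^{\mathbf a})$ term by term in (17). Fix $(j,k)$ and drop the indices. Linear estimation gives $m(s)\le Ps/(P+s)$. Hence $m(s)=b(s)s/(b(s)+s)$ for a unique $b(s)\in[0,P]$, and

$$f(s)=\frac12\Big(\frac1s-\frac1{b(s)+s}\Big).$$

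The function $b$ is nondecreasing. This is the single-crossing property [19], [20], and we include its short proof. For $s<s'$, let $1/s''=1/s-1/s'$. Observing $\mathbf Y(s)$ is equivalent to observing two independent noisy copies of $\mathbf X$, with noise variances $s'$ and $s''$. Combine the optimal estimate from the first copy and $S$ linearly with the second copy. The two errors are uncorrelated, so $1/m(s)\ge1/m(s')+1/s''$, with $1/0=\infty$. This is the inequality $1/b(s)\ge1/b(s')$.

Now write

$$f(s)-f^{\mathbf a}(s)=\frac{q(s)}{2(a+s)^2},\qquad q(s)=\frac{(b(s)-a)(a+s)}{b(s)+s}.$$

The partial derivatives of $(b-a)(a+s)/(b+s)$ in $b$ and $s$ are $(a+s)^2/(b+s)^2$ and $(b-a)^2/(b+s)^2$. Thus $q$ is nondecreasing. For an inner pair, (23) and (21) give

$$\int\omega\,(f-f^{\mathbf a})=\int\frac{\omega(s)\,\big(q(s)-q(\nu)\big)}{2(a+s)^2}\,ds\le0. \tag{27}$$

The left-hand side is also nonpositive for $(1,1)$, where $\omega\le0$ and $b\ge0=a$, and for $(K+1,K+1)$, where $\omega\ge0$ and $b\le P=a$.

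Therefore $\Phi(f)\le\Phi(f^{\mathbf a})$, which equals $\mathbf w\cdot\mathbf r(\mathbf a)$ by (25). Letting $n\to\infty$ in (26) completes the proof. ■

### *C. Solving the Matching and Balance Equations*

*Lemma 4:* Let $\mathbf r\in\mathbb R^{2K}$ have positive entries. There are a power array $\mathbf a$, an array $\mathbf t\in\mathcal N$ and weights $\mathbf w\in\Lambda$ that satisfy all the matching and balance equations, with $\mathbf r(\mathbf a)=\tau\mathbf r$ for some $\tau>0$.

*Proof:* We vary the total power from $0$ to $P$ and use the homotopy invariance of the Brouwer degree [21, Ch. 1], in the following form. Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $\Psi_p:\overline\Omega\to\mathbb R^d$, $0\le p\le P$, be jointly continuous with no zero on $\partial\Omega$. If $\Psi_0$ is smooth in $\Omega$ and has exactly one zero, at which its Jacobian is nonsingular, then $\Psi_P$ has a zero in $\Omega$.

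**1) The maps.** Let $\Delta$ be the open probability simplex in $\mathbb R^{2K}$, and normalize $\mathbf r$ to lie in $\Delta$. For $p\in[0,P]$, $x\in\overline\Delta$ and $\mathbf t\in\overline{\mathcal N}$, define the entries $a_{k,k}$ and $a_{k,k+1}$ by

$$a_{1,1}=0,\qquad u_{k,k}=px_k,\qquad v_{k,k+1}=px_{K+k}\qquad(1\le k\le K).$$

Define the other entries by solving (22) for $a_{j,k+1}$, in increasing order of $k-j$. Inductively $a_{j,k}\le a_{j+1,k}\le a_{j+1,k+1}$, so the solution is unique and lies in $[a_{j,k},a_{j+1,k+1}]$. The array is thus nondecreasing in each index and continuous in $(p,x,\mathbf t)$.

With $t=t_{j,k}$, equation (22) gives

$$u_{j,k}=u_{j+1,k}\frac{(a_{j,k}+t)(a_{j,k+1}+t)}{(a_{j+1,k}+t)(a_{j+1,k+1}+t)},\qquad v_{j,k+1}=v_{j,k}\frac{(a_{j,k+1}+t)(a_{j+1,k+1}+t)}{(a_{j,k}+t)(a_{j+1,k}+t)}. \tag{28}$$

For $f=f^{\mathbf a}$, the integrands in (15) are

$$\frac{u_{j,k}}{2(a_{j,k}+s)(a_{j,k+1}+s)}\qquad\text{and}\qquad\frac{v_{j,k}}{2(a_{j,k}+s)(a_{j+1,k}+s)}.$$

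The intervals of integration partition $[N_k,N_Z)$ and $[N_j,\infty)$, respectively. Therefore

$$A_k(f^{\mathbf a})=px_k\kappa_k,\qquad B_j(f^{\mathbf a})=px_{K+j}\kappa_{K+j}, \tag{29}$$

where the $\kappa_i$ are continuous and strictly positive on $[0,P]\times\overline\Delta\times\overline{\mathcal N}$.

Put $\rho_i=x_i\kappa_i/\sum_lx_l\kappa_l$. On the closure of $\Omega=\Delta\times\mathcal N\times\Lambda$, define

$$\Psi_p(x,\mathbf t,\mathbf w)=\big(\rho-\mathbf r,\ (\Gamma_{j,k})_{(j,k)\text{ inner}}\big).$$

The first component lies in the $(2K-1)$-dimensional space of vectors with zero sum. The number of inner pairs is

$$\frac{(K+1)(K+2)}2-2=\frac{K(K-1)}2+2K-1.$$

So the domain and the target have the same dimension.

**2) There is no zero on the boundary.** At a zero, $\rho=\mathbf r$ forces $x\in\Delta$. The inequalities (13) and (14) hold weakly on $\overline\Omega$, and we show that they are strict. We use repeatedly that, by (23), an inner $\omega_{j,k}$ which does not take both signs is identically zero.

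(a) Suppose that $\alpha_{j-1}=\alpha_j$ for some $1\le j\le K$. Put

$$\eta_k=(\beta_k-\alpha_j)\mathbf 1_{[t_{j,k},\,t_{j-1,k})}\ge0\quad(j\le k\le K),\qquad\eta_{K+1}=0.$$

Then (18) reads $\omega_{j,k}=\eta_{k-1}-\eta_k$. Taking $k=K+1,K,\dots,j+1$ in turn gives $\eta_K=\dots=\eta_j=0$, that is,

$$(\beta_k-\alpha_j)(t_{j-1,k}-t_{j,k})=0\qquad\text{for }j\le k\le K. \tag{30}$$

If $j\ge2$, then (19) becomes $\omega_{j,j}=\alpha_{j-1}\mathbf 1_{[N_{j-1},N_j)}$, and so $\alpha_{j-1}=0$.

(b) Suppose that $\alpha_1=0$, and let $l$ be the largest index with $\alpha_l=0$. Then (30) holds for $j=1,\dots,l$. Summing over these $j$ gives

$$\beta_k(N_Z-t_{l,k})=0\qquad\text{for }l\le k\le K.$$

For $k=l$ this gives $\beta_l=0$, so $l<K$. For $k=l+1$ we have $\beta_{l+1}\ge\alpha_{l+1}>0$, so $t_{l,l+1}=N_Z$. Then $\omega_{l+1,l+1}=-\beta_{l+1}\mathbf 1_{[N_{l+1},N_Z)}$, which contradicts (23). Hence $\alpha_1>0$, and (a) gives $\alpha_0<\alpha_1<\dots<\alpha_K$.

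(c) Suppose that $\beta_{k-1}=\beta_k$ for some $2\le k\le K$. Put

$$\zeta_j=(\beta_k-\alpha_j)\mathbf 1_{[t_{j,k-1},\,t_{j,k})}\ge0\qquad(0\le j<k).$$

Then $\zeta_0=0$, and (18) reads $\omega_{j,k}=\zeta_j-\zeta_{j-1}$. Taking $j=1,\dots,k-1$ in turn gives $\zeta_{k-1}=0$. Since $t_{k-1,k}\ge N_k>t_{k-1,k-1}$, this forces $\beta_k=\alpha_{k-1}$. Then (19) is nonnegative and nonzero, a contradiction. Hence $\beta_1<\dots<\beta_K$.

(d) The values (20) are now strictly negative. Suppose that $\omega_{j,k}\equiv0$ for some $j<k$, and take $k$ as large as possible. Then $\nu_{j,k}=t_{j-1,k}$, so

$$t_{j-1,k-1}=t_{j,k}=t_{j-1,k}.$$

The first of these is finite, so $k\le K$. The second equality makes the interval $[t_{j,k},\nu_{j,k+1})$ empty. Thus $\omega_{j,k+1}$ is nowhere positive and so vanishes, contrary to the choice of $k$.

Every $\omega_{j,k}$ with $j<k$ is therefore positive somewhere. This means that

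$$\beta_{k-1}>\alpha_j,\qquad t_{j,k-1}<\min(t_{j-1,k-1},t_{j,k})\qquad(1\le j<k\le K+1),$$

which includes all the remaining inequalities in (13) and (14).

**3) The map at zero power.** For $p=0$ we have $\mathbf a=0$. The $\kappa_i$ are then constants, namely $\kappa_k=\frac12(1/N_k-1/N_Z)$ and $\kappa_{K+j}=1/(2N_j)$. So $\rho$ depends only on $x$ and is a diffeomorphism of $\Delta$, while $\Gamma$ depends only on $(\mathbf t,\mathbf w)$.

Put $z_{j,k}=(\beta_k-\alpha_j)/t_{j,k}$ for $1\le k\le K$ and $0\le j\le k$, and put $z_{j,K+1}=0$. Replacing $t_{j,k}$ by $z_{j,k}$ at the crossings is a smooth change of coordinates on $\mathcal N\times\Lambda$. The other $z_{j,k}$ are linear in $\mathbf w$. Integrating (18) and (19) gives

$$\begin{aligned}\Gamma_{j,k}&=z_{j,k-1}-z_{j-1,k-1}-z_{j,k}+z_{j-1,k}\qquad(j<k),\\\Gamma_{k,k}&=\frac{\alpha_{k-1}}{N_{k-1}}-\frac{\beta_k}{N_k}+z_{k-1,k}.\end{aligned}$$

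Thus $\Gamma$ is the restriction of a linear map to the hyperplane $\beta_K=1$. We compute the kernel of this linear map.

The equations with $j<k$ say that $z_{j-1,k}-z_{j,k}$ does not depend on $k\ge j$. It is zero at $k=K+1$, so $z_{j,k}=z_{0,k}=\beta_k/N_Z$ for all $j\le k\le K$. Taking $j=k$, and using $\Gamma_{k,k}=0$ for $k\ge2$, we obtain

$$\frac{\alpha_k}{N_k}=\beta_k\Big(\frac1{N_k}-\frac1{N_Z}\Big)\quad(k\ge1),\qquad\frac{\alpha_{k-1}}{N_{k-1}}=\frac{\alpha_k}{N_k}\quad(k\ge2).$$

The kernel is therefore a line, and it meets the hyperplane $\beta_K=1$ in exactly one point. Hence $\Gamma$ is an affine bijection on that hyperplane. Its zero is

$$\alpha_j=\lambda N_j,\qquad\beta_k=\frac{\lambda N_kN_Z}{N_Z-N_k},\qquad t_{j,k}=N_Z\Big(1-\frac{\alpha_j}{\beta_k}\Big), \tag{31}$$

where $\lambda=1/N_K-1/N_Z$.

These weights satisfy (14). The formula for $t_{j,k}$ takes the prescribed values at $j=0$ and $j=k$, so (13) holds as well. Thus $\Psi_0$ has exactly one zero in $\Omega$, and its Jacobian there is nonsingular.

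It follows that $\Psi_P$ has a zero in $\Omega$. At this zero $x\in\Delta$, so all increments are positive by (28), and $\mathbf a$ is a power array. By (25) and (29), $\mathbf r(\mathbf a)$ is a positive multiple of $\rho=\mathbf r$. ■

### *D. Completion of the Proofs*

*Converse of Theorem 1:* Let $\mathbf r\in\mathcal C$ have positive entries, and take $\mathbf a,\mathbf t,\mathbf w,\tau$ from Lemma 4. Lemma 3 gives $\mathbf w\cdot\mathbf r\le\tau\,\mathbf w\cdot\mathbf r$, so $\tau\ge1$. Hence $\mathbf r\le\mathbf r(\mathbf a)$ entrywise, and $\mathbf r$ lies in the closure of the set (7).

By Lemma 4 and the direct part, $\mathcal C$ contains a tuple with positive entries. By time sharing, such tuples are dense in $\mathcal C$. This proves the converse. ■

*Proof of Theorem 2:* In the argument above, $\tau>1$ would make $\mathbf r$ an interior point. So $\mathbf r=\mathbf r(\mathbf a)$. By (28), $u_{j,k}<u_{j+1,k}$, and hence $c_{j,k}>0$.

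Let $\mathbf b\ne\mathbf a$ be a nondecreasing array with $b_{1,1}=0$ and $b_{K+1,K+1}=P$. Apply (27) with the constant function $b(s)=b_{j,k}$. Where $b_{j,k}\ne a_{j,k}$, the function $q$ is strictly increasing and $\omega_{j,k}\not\equiv0$, so the inequality is strict. Thus $\Phi(f^{\mathbf b})<\Phi(f^{\mathbf a})=\mathbf w\cdot\mathbf r$. Together with (24), this proves uniqueness in part 1.

The nondecreasing arrays with $u_{j,k}=u_{j+1,k}$ at some crossing form a compact set that does not contain $\mathbf a$. On this set the continuous function $\Phi(f^{\mathbf b})$ has a maximum strictly below $\mathbf w\cdot\mathbf r$. Part 2 follows from (24).

By the chain rule and Lemma 1, the mutual information in part 3 equals $c_{j,k}+D_{j,k}(f^{\mathbf a})$, which is zero by Lemma 2. Finally, (13) gives $N_k<t_{j,k}<N_Z$. ■

*Proof of Corollary 1:* The right-hand sides of (8) are the limits of (6) as $a_{1,2}\to0$ and $a_{2,3}\to P$, with $a_{2,2}=a$ and $a_{1,3}=b$. Since $R_1(\mathbf a)$ and $Q_2(\mathbf a)$ are positive for every power array, the pairs in (8) lie in $\mathcal C$.

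Conversely, every positive tuple in $\mathcal C$ equals $\sigma P(x_i\kappa_i)_i$ for some $\sigma\in(0,1]$, $x$ and $\mathbf t$, by (29). By compactness, every nonzero tuple in $\mathcal C$ has this form with $x\in\overline\Delta$ and $\mathbf t\in\overline{\mathcal N}$. If $R_1=Q_2=0$, then $x_1=x_4=0$, that is, $a_{1,2}=0$ and $a_{2,3}=P$. When $x_2,x_3>0$, Lemma 2 and (16) identify $B_1$ and $A_2$ with the right-hand sides of (8). The cases $x_2=0$ and $x_3=0$ are limits of this one. ■

*Proof of Theorem 3:* Time division between ordinary codes and wiretap codes [1] achieves (9).

For the converse, put $N_k=1/\gamma_k$ and $N_Z=1/\gamma_Z$, and take $\mathbf w$ and $\mathbf t$ from (31). Then $\int\omega_{j,k}(s)s^{-2}ds=0$ for every inner pair. Let $\mathbf Y(s)$ reveal each input symbol independently with probability $1/s$, and define $F_{j,k}$ as in Lemma 3. The proof of (26) is unchanged.

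Differentiating with respect to $1/s$ gives $f_{j,k}(s)=q_{j,k}(s)/s^2$, where

$$q_{j,k}(s)=\frac1n\sum_{i=1}^nH\big(X_i\,\big|\,(Y_l(s))_{l\ne i},S_{j,k}\big).$$

This function is nondecreasing in $s$ and lies in $[0,\log|\mathcal X|]$. As in (27), the inner pairs contribute at most zero to (17), and so does $(1,1)$. Hence

$$\mathbf w\cdot\mathbf r\le\frac{\alpha_K}{N_K}\log|\mathcal X|=\lambda\log|\mathcal X|.$$

Dividing by $\lambda$ gives (9). ■

## V. Conclusion

We have determined the secrecy capacity region of the $K$-receiver scalar Gaussian BC in which the wiretapper is the weakest terminal and knows every message that is not confidential. Exposed messages for stronger receivers change the optimal code. At every boundary point with positive rates, each such layer is correlated with each weaker receiver's confidential layer, and the correlation is set by a fictitious receiver. The same fictitious receivers give a tight converse. For degraded erasure channels, this converse shows that time division is optimal. The regions of the general degraded discrete memoryless BC and of the vector Gaussian BC are not determined here.
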